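# Strong convergence and the number of nested limits for hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization methods for a monotone variational inequality over the zeros of a maximally monotone operator generate sequences whose weak cluster points are solutions. We ask when some method can approach the solution set in norm. For a given upper-level operator, this is possible if and only if the operator has Browder's property $(S_+)$ wherever it does not vanish. In infinite dimension it is therefore impossible even for a linear objective. A second passage to the limit removes the obstruction, and we determine the number of nested limits required at every depth. With $m$ upper levels in dimension $d\ge2$, it is exactly $\min\{m,d-1\}$ for weak cluster points, and exactly $m+1$ for convergence in norm when $d=\infty$. We also determine how many limits are saved by weak sharpness of any given set of lower levels. The lower bounds cover randomized methods with exact oracles.

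## 1 Introduction

In a hierarchical variational inequality, one equilibrium problem selects among the solutions of another. Cortild, Marschner and Staudigl [10] study the formulation

$$
\text{find } u\in\mathcal S_0=\operatorname{Zer}(\mathsf M)\ \text{ such that }\ \langle \mathsf Gu,v-u\rangle\ge0\quad\forall v\in\mathcal S_0 \tag{P}
$$

in a real Hilbert space $\mathcal H$. Here $\mathsf G$ is monotone and Lipschitz continuous, and $\mathsf M$ is maximally monotone with bounded domain. Their method runs a finite inner loop inside an infinite outer loop. Its asymptotic guarantee is that weak cluster points of the averaged iterates solve (P).

For a single monotone inclusion, a weakly convergent method can be modified to converge strongly [2]. Our first question is whether this remains true for (P).

A second question comes from the generality of $\mathsf M$. The solutions of (P) are the zeros of $\mathsf G+\mathsf{NC}_{\mathcal S_0}$, which is again maximally monotone with bounded domain. The formulation can therefore be applied to itself. Given $\mathsf G_1,\dots,\mathsf G_m$, put

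$$
\mathsf M_0=\mathsf M,\qquad \mathsf M_j=\mathsf G_j+\mathsf{NC}_{\mathcal S_{j-1}},\qquad \mathcal S_j=\operatorname{Zer}(\mathsf M_j), \tag{P$_m$}
$$

and seek a point of $\mathcal S_m$. How many nested infinite loops does this take?

**Example 1.1 (Linear selection).** Minimizing $\langle c,\cdot\rangle$ over a set of equilibria is (P) with $\mathsf G\equiv c$. If $c\ne0$ and $\mathcal H$ is infinite-dimensional, we show that no iterative method approaches the solution set in norm for every lower level.

**Example 1.2 (Prioritized criteria).** If $\mathsf G_j=\nabla g_j$ with $g_j$ convex, then (P$_m$) minimizes $g_1,\dots,g_m$ lexicographically over $\mathcal S_0$, as in [8, 16].

### 1.1 Contributions

- **A characterization of strong convergence.** For fixed $\mathsf G$, some method approaches the solutions of (P) in norm for every $\mathsf M$ if and only if $\mathsf G$ has property $(S_+)$ away from its zeros. One regularization scheme works for all such $\mathsf G$ (Theorem 5.1).
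- **The exact number of limits.** Let $d=\dim\mathcal H\ge2$, and let the levels in $I\subset\{0,\dots,m-1\}$ be weakly sharp with unknown constants. Theorem 5.2 gives the following counts for (P$_m$).

| Guarantee | $d<\infty$ | $d=\infty$ |
|---|---|---|
| Weak cluster points lie in $\mathcal S_m$ | $\min\{1+\#(\{0,\dots,m-2\}\setminus I),\,d-1\}$ | $1+\#(\{0,\dots,m-2\}\setminus I)$ |
| The distance to $\mathcal S_m$ tends to $0$ | as above | $m+1-\#I$ |

The closest earlier results are the following.

- For merely monotone $\mathsf G$, Dvurechensky et al. [11] and Boţ et al. [5] obtain gap rates. They also prove weak convergence of averages under geometric conditions on the lower level. Strong convergence is classical for strongly monotone $\mathsf G$ [6, 17], as is the use of $(S_+)$ to upgrade weak convergence [7]. The main content of our characterization is necessity. Counterexamples such as Güler's [12] concern a particular method, whereas ours concern all methods.
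- Cabot [8] and Shafiei, Kungurtsev and Mareček [16] treat several levels with one sequence. They use hypotheses such as error bounds, common minimizers, or parameters adapted to the data. Our regularization scheme uses the same separation of scales. The stability of lexicographic optima is studied in [1].
- Counting nested limits is the idea of the solvability complexity index [4, 13]. Colbrook [9] derives lower bounds on it from descriptive set theory. In computable analysis, Neumann [15] encodes convex sets by enumerated constraints and shows that finding a fixed point of a nonexpansive self-map of the Hilbert ball is equivalent to one limit. We borrow these viewpoints, but know of no earlier determination of the count for hierarchical problems.

**Organization of the paper.** Section 2 describes the oracle model and the scheme. Section 3 proves the upper bounds and Section 4 the lower bounds. They are combined in Section 5, and Section 6 concludes.

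### 1.2 Notation and Definitions

Throughout, $\mathcal H$ is separable, of dimension $d\in\{2,3,\dots,\infty\}$, with closed unit ball $\mathcal B$. We write $\mathsf J_{\mathsf A}$ for the resolvent of $\mathsf A$, and $\mathsf{NC}_C$ and $\Pi_C$ for the normal cone and the projector of $C$. Standard facts on monotone operators are taken from [3]. One is Minty's lemma: a point $u\in C$ solves $\operatorname{VI}(\mathsf G,C)$ if and only if $\langle\mathsf Gv,u-v\rangle\le0$ for all $v\in C$.

An operator $\mathsf G$ has **property $(S_+)$ at $x$** if

$$
x_n\rightharpoonup x\ \text{ and }\ \limsup_n\langle\mathsf Gx_n,x_n-x\rangle\le0\quad\Longrightarrow\quad x_n\to x .
$$

The feasibility gap of level $j$ is $\operatorname{Gap}_j(u)=\sup_{(y,v)\in\operatorname{Gr}(\mathsf M_j)}\langle v,u-y\rangle$. It is nonnegative, weakly lower semicontinuous, and zero exactly on $\mathcal S_j$. Following [10], level $j$ is **weakly sharp** if there are $\kappa>0$ and $\rho\ge1$ with

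$$
\kappa\operatorname{dist}(u,\mathcal S_j)^\rho\le\operatorname{Gap}_j(u)\qquad\forall u\in\operatorname{dom}(\mathsf M_j).
$$

In a metrizable space, $\mathbf\Sigma^0_1$ denotes the open sets, $\mathbf\Pi^0_k$ the complements of $\mathbf\Sigma^0_k$ sets, and $\mathbf\Sigma^0_{k+1}$ the countable unions of $\mathbf\Pi^0_k$ sets. A map is **$k$-measurable** if preimages of open sets are $\mathbf\Sigma^0_k$. Let $\Omega=\{0,1\}^{\mathbb N}$. We use two classical results [14, Theorems 22.4, 24.3 and 24.10].

- *Hierarchy theorem.* For every $k\ge1$, some subset of $\Omega$ is $\mathbf\Sigma^0_k$ but not $\mathbf\Pi^0_k$.
- *Lebesgue–Hausdorff theorem.* An $(h+1)$-measurable real function on a separable metrizable space is an $h$-fold iterated pointwise limit of continuous functions.

## 2 Outline of the Algorithm

We normalize the setting of [10] as follows.

**Assumption 1.** The operator $\mathsf M$ is maximally monotone with $\operatorname{dom}(\mathsf M)\subset\mathcal B$. The operators $\mathsf G_1,\dots,\mathsf G_m\colon\mathcal H\to\mathcal H$, where $m\ge1$, are monotone and $1$-Lipschitz.

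Every $\mathcal S_j$ is then nonempty, closed and convex, because maximally monotone operators with bounded domain are surjective. For $I\subset\{0,\dots,m-1\}$, let $\mathcal P(m,I)$ be the class of instances whose levels $j\in I$ are weakly sharp. The constants $\kappa,\rho$ may depend on the instance.

A **query** returns either a value $\mathsf G_j(x)$ or the exact solution of an auxiliary problem

$$
0\in\mathsf Mu+\sum_{j=1}^m b_j\mathsf G_ju+\alpha(u-w),\qquad b_j\ge0,\ \alpha>0,\ w\in\mathcal H. \tag{Aux}
$$

An **algorithm** makes finitely many adaptive queries on each instance and returns a point. Its decisions may be arbitrary functions of the previous answers.

**Definition 2.1.** A *tower of height $h\ge1$* is a family of algorithms $\Gamma_{n_1,\dots,n_h}$. Its output sequence is

$$
x_n=\lim_{n_{h-1}\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_{h-1},n},
$$

provided all these limits exist weakly. The tower *solves an instance weakly* if $(x_n)$ exists, is bounded, and has all its weak cluster points in $\mathcal S_m$. It *solves it strongly* if $(x_n)$ exists and $\operatorname{dist}(x_n,\mathcal S_m)\to0$.

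A tower of height one is an ordinary iterative method, with any number of terminating inner loops. In a *randomized* tower, the algorithms share a random seed, and on each instance their queries and outputs are measurable in that seed.

### 2.1 Inner Loop

For $\beta\in(0,1]^{m+1}$, define

$$
\Phi_{m+1}=\operatorname{Id},\qquad \Phi_j=\mathsf G_j+\beta_{j+1}\Phi_{j+1}\quad(1\le j\le m),\qquad \mu_j=\prod_{i=j+1}^{m+1}\beta_i .
$$

The operator $\Phi_j$ is $\mu_j$-strongly monotone and $(m+1)$-Lipschitz. On $\mathcal B$ it is bounded by $C=1+\sum_i\sup_{\mathcal B}\|\mathsf G_i\|$.

For $0\le j\le m$, let $u_j$ be the unique zero of $\mathsf M_j+\beta_{j+1}\Phi_{j+1}$, and put $u_{m+1}=\Pi_{\mathcal S_m}(0)$. The point $u_j$ depends only on the parameters $\beta_i$ with $i>j$. For $j\ge1$ it solves $\operatorname{VI}(\Phi_j,\mathcal S_{j-1})$.

With $\gamma=\mu_0/(m+1)^2$, the forward-backward map $\mathsf T=\mathsf J_{\gamma\mathsf M}\circ(\operatorname{Id}-\gamma\beta_1\Phi_1)$ is a contraction. Its factor is $q=(1-\mu_0^2/(m+1)^2)^{1/2}$ and its fixed point is $u_0\in\mathcal B$. The following procedure therefore returns a point within $\varepsilon$ of $u_0$.

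> **Algorithm 1:** $\mathtt{REG}(\beta,\varepsilon)$.
> Choose $k$ with $q^k\le\varepsilon$ and return $\mathsf T^k(0)$.

### 2.2 Outer Loops

We save a limit by tying a parameter to those above it.

> **Algorithm 2:** $\mathtt{TOWER}(\mathcal T)$, for $\mathcal T\subset\{1,\dots,m\}$.
> Let $j_1<\dots<j_h=m+1$ enumerate $\{1,\dots,m+1\}\setminus\mathcal T$.
> For $j=m+1,\dots,1$, set $\beta_j=1/n_l$ if $j=j_l$, and $\beta_j=e^{-1/\mu_j}$ if $j\in\mathcal T$.
> Define $\Gamma_{n_1,\dots,n_h}=\mathtt{REG}(\beta,1/n_1)$.

## 3 Convergence Analysis

### 3.1 Analysis of the Outer Loops

Part (a) of the next lemma is Browder's regularization argument [6].

**Lemma 3.1.** *Let $1\le j\le m+1$.*

(a) *If $\beta_j\to0$ with the higher-indexed parameters fixed, then $u_{j-1}\to u_j$.*

(b) *If level $j-1$ is weakly sharp, $\beta_j=e^{-1/\mu_j}$ and $\mu_j\to0$, then $u_{j-1}-u_j\to0$.*

(c) *If $\beta_m,\beta_{m+1}\to0$, then all weak cluster points of $u_{m-1}$ lie in $\mathcal S_m$.*

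*Proof.* Write $u=u_{j-1}$. Since $-\beta_j\Phi_ju\in\mathsf M_{j-1}u$, monotonicity gives

$$
\operatorname{Gap}_{j-1}(u)\le2C\beta_j,\qquad \langle\Phi_ju,u-y\rangle\le0\quad\forall y\in\mathcal S_{j-1}. \tag{3.1}
$$

Take $y=u_j$ and use strong monotonicity. Then test the variational inequality for $u_j$ at $\Pi_{\mathcal S_{j-1}}(u)$. This yields

$$
\mu_j\|u-u_j\|^2\le\langle\Phi_ju_j,u_j-u\rangle\le C\operatorname{dist}(u,\mathcal S_{j-1}). \tag{3.2}
$$

In (a), weak cluster points of $u$ lie in $\mathcal S_{j-1}$ by (3.1). Hence the middle term of (3.2) has nonpositive upper limit.

In (b), the two displays give $\|u-u_j\|^2\le C\mu_j^{-1}(2Ce^{-1/\mu_j}/\kappa)^{1/\rho}\to0$.

In (c), take $j=m$. Weak cluster points lie in $\mathcal S_{m-1}$, and for $y\in\mathcal S_{m-1}$,

$$
\langle\mathsf G_my,u-y\rangle\le\langle\mathsf G_mu,u-y\rangle\le-\beta_{m+1}\langle u,u-y\rangle\le2\beta_{m+1}. \tag{3.3}
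$$

Minty's lemma completes the proof. ∎

**Proposition 3.2.** *The class $\mathcal P(m,I)$ is solved strongly by a tower of height $m+1-\#I$. It is solved weakly by a tower of height $1+\#(\{0,\dots,m-2\}\setminus I)$.*

*Proof.* First let $\mathcal T=\{j:j-1\in I\}$. As $n_1\to\infty$, we have $\mu_j\to0$ for all $j<j_1$. Thus $u_0-u_{j_1-1}\to0$ by Lemma 3.1(b), and $u_{j_1-1}\to u_{j_1}$ by Lemma 3.1(a). Repeating this argument, the $l$-th limit exists in norm and equals $u_{j_l}$. The last limit is $\Pi_{\mathcal S_m}(0)$.

Now let $\mathcal T=\{j:j-1\in I\}\cup\{m\}$, which gives the second height. The first $h-1$ limits are computed as before. In the last one, $\beta_{m+1}=1/n$ and $\beta_m=e^{-n}$. Lemma 3.1(b) gives $x_n-u_{m-1}\to0$, and Lemma 3.1(c) applies. ∎

### 3.2 Strong Convergence with One Limit

**Proposition 3.3.** *Let $m=1$, and suppose that $\mathsf G=\mathsf G_1$ has property $(S_+)$ at every $x$ with $\|x\|<1$ and $\mathsf Gx\ne0$. Then $\operatorname{dist}(u_0,\mathcal S_1)\to0$ as $\beta_1,\beta_2\to0$.*

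*Proof.* Write $u=u_0$. By Lemma 3.1(c), it suffices to show that $u\to x$ along any sequence of vanishing parameters for which $u\rightharpoonup x\in\mathcal S_1$.

If $\|x\|=1$, this follows from $\|u\|\le1$. If $\mathsf Gx=0$, then (3.3) with $y=x$ gives $\langle u,u-x\rangle\le0$, so $\|u-x\|^2\le\langle x,x-u\rangle\to0$. In the remaining case, (3.3) gives $\limsup\langle\mathsf Gu,u-x\rangle\le0$, and $(S_+)$ applies. ∎

### 3.3 The Finite-Dimensional Case

Let $d<\infty$. We show that $d-1$ limits suffice for every $m$. The idea is that a level costs a limit only when it lowers the dimension of the solution set, although the tower must also find out at which levels this happens.

Put $\mathsf G_0=\operatorname{Id}-\mathsf J_{\mathsf M}$, a monotone $1$-Lipschitz operator with zero set $\mathcal S_0$. An instance is determined by the countably many bits

$$
[\,\mathsf G_j(q)=0\,],\qquad[\,\mathsf G_j(q)_l<t\,]\qquad(0\le j\le m,\ q\in\mathbb Q^d,\ l\le d,\ t\in\mathbb Q),
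$$

each of which is read from one query. We use them to identify the set $X$ of all instances with a subspace of $\Omega$. By equicontinuity, each $\mathsf G_j\in C(3\mathcal B,\mathbb R^d)$ depends continuously on the instance. We regard $\mathcal S_j$ and $s=\Pi_{\mathcal S_m}(0)$ as functions on $X$.

Call a map $K$ from a subspace of $X$ to the compact subsets of $3\mathcal B$ **$k$-upper** if $\{K\subset O\}$ is $\mathbf\Sigma^0_k$ for every open $O$. Compact sets carry the Hausdorff topology, with $\varnothing$ isolated. We need three facts.

- **(F1)** A $k$-upper map is $(k+1)$-measurable, and it is $k$-measurable if its values are singletons. Indeed, the Hausdorff topology is second countable and generated by the conditions $K\subset O$ and $K\cap O\ne\varnothing$. The latter defines a $\mathbf\Sigma^0_{k+1}$ set, since $O$ is a countable union of closed sets.
- **(F2)** A closed-graph map with values contained in $3\mathcal B$ is upper semicontinuous. Applied to a $k$-measurable argument, it therefore gives a $k$-upper map. This covers the solution set of $\operatorname{VI}(\mathsf G,K)$ as a function of $(\mathsf G,K)$.
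- **(F3)** The intersection of two $k$-upper maps is $k$-upper. Indeed, $K\cap K'\subset O$ if and only if $K\subset O\cup O_1$ and $K'\subset O\cup O_2$ for some disjoint sets $O_1,O_2$, each a finite union of rational open balls.

**Lemma 3.4.** *If $\mathcal S_i$ is $k$-upper on $Y\subset X$ and $\dim\mathcal S_i\le r$ on $Y$, then $s$ is $(k+r)$-measurable on $Y$.*

*Proof.* We use induction on $r$, for all $i,k,Y$ at once. For $r=0$ we have $\mathcal S_i=\{s\}$, and (F1) applies.

Let $r\ge1$. For a coordinate projection $\pi\colon\mathbb R^d\to\mathbb R^r$ and affinely independent $q_0,\dots,q_r\in\mathbb Q^r$, call

$$
V=\{q_0,\dots,q_r\in\pi(\mathcal S_i)\}\subset Y
$$

a *chart*. There are countably many charts, each is $\mathbf\Pi^0_k$ in $Y$, and their union is $\{\dim\mathcal S_i=r\}$. On $V$, the projection $\pi$ is injective on the affine hull of $\mathcal S_i$. The unique point $p_l\in\mathcal S_i$ over $q_l$ is $k$-measurable by (F3) and (F1).

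*Case $r=1$.* On a chart, the segment $L=p_0+[-2,2]\,(p_1-p_0)/\|p_1-p_0\|$ contains $\mathcal S_i$. The solution set $R_j$ of $\operatorname{VI}(\mathsf G_j,L)$ is $k$-upper by (F2). On a segment, a monotone variational inequality is the minimization of a convex function of one variable. Hence $\mathcal S_j=\Pi_{\mathcal S_{j-1}}(R_j)$ for $j>i$.

This operation is Hausdorff continuous in both sets, so $s$ is $(k+1)$-measurable on each chart by (F1). Outside the charts, $\mathcal S_i=\{s\}$. Therefore, for open $O$,

$$
\{s\in O\}=\{\mathcal S_i\subset O\}\cup\bigcup_V\big(V\cap\{s\in O\}\big)\in\mathbf\Sigma^0_{k+1}.
$$

*Case $r\ge2$.* On a chart, define for $i\le j\le m$

$$
T_j=\{x\in\mathcal S_i:\langle\mathsf G_tx,p_l-p_0\rangle=0\ \text{ for } i<t\le j,\ 1\le l\le r\}.
$$

This map is $k$-upper by (F2) and (F3), and $T_j\subset\mathcal S_j$.

If $\dim\mathcal S_j=r$, then $T_j=\mathcal S_j$ (compare [16, Fact 10]). Indeed, let $x$ be a relative interior point of $\mathcal S_j$ and let $i<t\le j$. Then $x$ is interior to $\mathcal S_{t-1}$ within the affine hull of $\mathcal S_i$. It solves $\operatorname{VI}(\mathsf G_t,\mathcal S_{t-1})$, so $\mathsf G_tx$ is orthogonal to that hull. Continuity extends this to all of $\mathcal S_j$.

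Thus, on a chart, $\dim\mathcal S_j=r$ exactly when $T_j$ contains $r+1$ affinely independent points, which is an open condition on $T_j$. By (F1), the set $Y_j=\{\dim\mathcal S_j=r\}$ is $\mathbf\Sigma^0_{k+1}$ in $Y$, and $\mathcal S_j$ is $(k+1)$-measurable on it.

On $Y_j\setminus Y_{j+1}$, the map $\mathcal S_{j+1}$ is $(k+1)$-upper by (F2) and has dimension at most $r-1$. By induction, $s$ is $(k+r)$-measurable there. The same holds on $Y\setminus Y_i$ by induction, and on $Y_m$ directly. These finitely many pieces cover $Y$ and belong to $\mathbf\Sigma^0_{k+2}\subset\mathbf\Sigma^0_{k+r}$, which proves the claim. ∎

**Proposition 3.5.** *If $2\le d<\infty$, there is a tower of height $d-1$ whose output converges to $\Pi_{\mathcal S_m}(0)$ on every instance.*

*Proof.* Now let $T_j=\{x\in\mathcal B:\mathsf G_0x=\dots=\mathsf G_jx=0\}$, which is $1$-upper. As above, $T_j\subset\mathcal S_j$, with equality when $\dim\mathcal S_j=d$.

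Membership of a rational point in $T_j$ is a clopen condition on $X$. Hence $X_j=\{\dim\mathcal S_j=d\}$ is open. Moreover, $\mathcal S_j$ is continuous on $X_j$, since there it meets an open set if and only if it contains a rational point of that set.

It follows that $\mathcal S_{j+1}$ on $X_j\setminus X_{j+1}$, and $\mathcal S_0$ on $X\setminus X_0$, are $1$-upper with dimension at most $d-1$. By Lemma 3.4, $s$ is $d$-measurable on these pieces, and it is continuous on $X_m$. All pieces are $\mathbf\Sigma^0_2\subset\mathbf\Sigma^0_d$, so $s$ is $d$-measurable on $X$.

By the Lebesgue–Hausdorff theorem, $s$ is a $(d-1)$-fold iterated limit of continuous maps $s_{n_1,\dots,n_{d-1}}$. Let $\Gamma_{n_1,\dots,n_{d-1}}$ read bits until that map has oscillation at most $1/n_1$ on the instances consistent with them, and then return one of its values there. It terminates by continuity. ∎

## 4 Lower Bounds

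Our hard instances are indexed by $\omega\in\Omega$, and their solutions reveal whether $\omega$ belongs to a set $U$. We first show that a successful tower bounds the Borel complexity of $U$. We then construct instances for which $U$ exceeds that bound.

**Definition 4.1.** A family $(C_\omega)_{\omega\in\Omega}$ of nonempty subsets of a Hilbert space has *order $k$* if

$$
C_\omega=K_0\cap\bigcap_{i\ge1:\ \omega\in U_i}K_i
$$

for some nonempty bounded closed convex sets $K_i\subset K_0$ and some sets $U_i\in\mathbf\Sigma^0_k$.

### 4.1 What a Tower Can Observe

An exact answer could encode all of $\omega$, and an exact feasibility test could reveal infinitely many of its bits. We prevent both by placing the feasible set in a hyperplane that the queries miss.

In the instances below, all operators are fixed except one. Either $\mathsf M=\nabla f+\mathsf{NC}_{\mathcal B}$, or $\mathsf M=\mathsf{NC}_{\mathcal B}$ and one $\mathsf G_j$ equals $\nabla f$. A query whose answer depends on $f$ then returns one of two things:

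- the value $\nabla f(x)$;
- the zero of $b\nabla f+\mathsf A$, where $b>0$ and $\mathsf A$ is a maximally and strongly monotone operator determined by the query.

The *base point* of the query is $x$ in the first case and the zero of $\mathsf A$ in the second.

**Lemma 4.2 (Hiding).** *Let $(\Lambda,\nu)$ be a probability space. For each $\eta\in\Lambda$, let $(Z_{\omega,\eta})_\omega$ be a family of order $1$ in $\mathcal B$. Suppose that*

$$
Z_*\subset Z_{\omega,\eta}\subset Z_*\cup W_\eta\qquad\text{for all }\omega,\eta,
$$

*where $Z_*$ is fixed, $\{(\eta,x):x\in W_\eta\}$ is measurable, and $\nu\{\eta:x\in W_\eta\}=0$ for every $x$.*

*Then there are convex functions $f_{\omega,\eta}$, with $1$-Lipschitz gradient and set of minimizers $Z_{\omega,\eta}$, with the following property. For every randomized tower there is an $\eta$ such that, for almost every seed, each of its algorithms has an output that is locally constant in $\omega$.*

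*Proof. Step 1: coding.* Fix a countable family of closed half-spaces $(H_l)$ such that every bounded closed convex set is the intersection of those containing it. Normals from a countable dense set and rational offsets will do.

Given $\eta$, we may take the sets $U_i$ in Definition 4.1 to be clopen, by splitting them and repeating the $K_i$. Put $U_0=\Omega$. Give the pair $(i,l)$ the half-space $H_l$, and switch it on when $\omega\in U_i$ and $K_i\subset H_l$.

Enumerating the pairs gives a fixed list of half-spaces $(H'_n)$ and codes $a(\omega,\eta)\in\{0,1\}^{\mathbb N}$. The codes are continuous in $\omega$, and $Z_{\omega,\eta}=Z(a):=\bigcap_{a_n=1}H'_n$. Let $\mathcal C$ be the set of all these codes. For $a\in\mathcal C$, put

$$
\varphi_a(x)=\sup_n\,a_n2^{-n}\operatorname{dist}(x,H'_n)^2,
$$

and let $f_a$ be the Moreau envelope of $\varphi_a$. Then $\nabla f_a=\operatorname{Id}-\operatorname{prox}_{\varphi_a}$ is $1$-Lipschitz and vanishes exactly on $Z(a)$. Since $0\le\varphi_a\le\operatorname{dist}(\cdot,Z(a))^2$, we have $\partial\varphi_a=\{0\}$ on $Z(a)$.

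*Step 2: one query.* If the base point lies in $Z_*$, the answer is the same for all codes: it is $0$ or the base point.

Suppose the base point lies outside $Z(a)$. Let $u$ be the query point for the first type of query, and the answer for the second. Then $u\notin Z(a)$, since an answer in $Z(a)$ would be the zero of $\mathsf A$. Also $p=\operatorname{prox}_{\varphi_a}(u)\notin Z(a)$, since otherwise $u-p\in\partial\varphi_a(p)=\{0\}$. So $\varphi_a(p)>0$.

For every code, the $n$-th term of the supremum is at most $2^{-n}(1+\|x\|)^2$. Hence $\varphi_{a'}=\varphi_a$ near $p$ whenever $a'\in\mathcal C$ shares a sufficiently long prefix with $a$. For such $a'$ we get $\nabla f_{a'}(u)=u-p=\nabla f_a(u)$, so the answer is unchanged.

*Step 3: all queries.* Let $\mathcal D$ be a countable dense subset of $\mathcal C$. For a seed $\xi$, let $Q(\xi)$ consist of the base points of all queries made by the algorithms of the tower on codes in $\mathcal D$. These form countably many random variables. By Fubini's theorem, there is an $\eta$ with $Q(\xi)\cap W_\eta=\varnothing$ almost surely.

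Fix such a seed, an algorithm, and $a=a(\omega,\eta)$. Suppose the transcript up to some step is constant on a neighborhood of $a$ in $\mathcal C$. Then so is the next action. If this action is a query involving $f$, its base point belongs to $Q(\xi)$, because the neighborhood meets $\mathcal D$. The base point therefore lies in $Z_*$ or outside $Z(a)$, and Step 2 shows that the answer is constant on a smaller neighborhood.

The algorithm stops on $a$ after finitely many steps, so its output is constant near $a$. Continuity of $\omega\mapsto a(\omega,\eta)$ finishes the proof. ∎

**Remark 4.1.** The proof uses only the two forms of query listed above. The lower bounds therefore persist if $\nabla f$ can be evaluated directly. They also cover the forward-backward, backward-forward and Douglas–Rachford encodings of [10] for the splitting $\mathsf M=\nabla f+\mathsf{NC}_{\mathcal B}$.

The next lemma adapts the standard argument that measure quantifiers preserve Borel classes [14, Section 22].

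**Lemma 4.3 (Counting).** *Consider a randomized tower of height $h$ whose algorithms almost surely have locally constant outputs in $\omega$. Let $P$ be an orthogonal projection, $\bar x\in\mathcal H$, $r>0$ and $U\subset\Omega$. Suppose that for every $\omega$, with probability greater than $1/2$, the output sequence exists and*

$$
\liminf_n\|P(x_n-\bar x)\|>r\ \text{ if }\omega\in U,\qquad \limsup_n\|P(x_n-\bar x)\|<r\ \text{ if }\omega\notin U.
$$

*Then $U\in\mathbf\Pi^0_{h+1}$.*

*Proof.* Discard the exceptional null set of seeds. Let $\mathcal A_0$ be the algebra of sets of pairs $(\omega,\xi)$ that are clopen in $\omega$ for each $\xi$ and measurable in $\xi$ for each $\omega$. Let $\mathcal A_{k+1}$ consist of the countable unions of complements of members of $\mathcal A_k$. Each class is closed under finite unions and intersections, so these countable unions can be taken increasing.

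Put $p_A(\omega)=\mathbb P\{\xi:(\omega,\xi)\in A\}$. We claim that $\{p_A>t\}\in\mathbf\Sigma^0_k$ for $A\in\mathcal A_k$ and $k\ge1$. For $A\in\mathcal A_0$, the function $p_A$ is continuous by dominated convergence, which gives the case $k=1$. If $A$ is the increasing union of the complements of $A_n\in\mathcal A_k$, then

$$
\{p_A>t\}=\bigcup_{n,l}\{p_{A_n}\le1-t-1/l\},
$$

which gives the induction step.

Say that a condition has *type $k$* if it agrees with a member of $\mathcal A_k$ on those pairs $(\omega,\xi)$ for which the output sequence exists. If $y$ is the output of an algorithm, the condition $\langle v,y\rangle>t$ has type $1$. Each weak limit $y_n\rightharpoonup y$ raises the type by at most one, because

$$
\langle v,y\rangle>t\iff\exists l,N\ \ \neg\,\exists n\ge N:\ \langle-v,y_n\rangle>-t-1/l .
$$

Thus $\langle v,x_n\rangle>t$ has type $h$. By separability, so does $\|P(x_n-\bar x)\|>r$.

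The condition that $\|P(x_n-\bar x)\|\le r$ for all large $n$ is therefore represented by some $A\in\mathcal A_{h+1}$. By hypothesis, $\Omega\setminus U=\{p_A>1/2\}$, and this set is $\mathbf\Sigma^0_{h+1}$. ∎

### 4.2 Necessity of Property $(S_+)$

**Proposition 4.4.** *Let $m=1$, and suppose that $\mathsf G$ fails $(S_+)$ at a point $\bar x$ with $\|\bar x\|<1$ and $\mathsf G\bar x\ne0$. For every randomized tower of height one, there is a convex $f$ with $1$-Lipschitz gradient such that the instance $(\nabla f+\mathsf{NC}_{\mathcal B},\mathsf G)$ is solved strongly with probability at most $1/2$.*

*Proof. Step 1: almost flat directions.* Write $\mathsf G\bar x=\tau g$ with $\tau>0$ and $\|g\|=1$. There are $y_n\rightharpoonup0$ with $\|y_n\|\ge\delta_0>0$ and $\limsup\langle\mathsf G(\bar x+y_n),y_n\rangle\le0$. Let

$$
\delta=\min\{\delta_0,\ \tau/12,\ (1-\|\bar x\|)/2\},\qquad z_n=\delta y_n/\|y_n\|.
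$$

Monotonicity gives $\langle\mathsf G\bar x,z_n\rangle\le\langle\mathsf G(\bar x+z_n),z_n\rangle\le\langle\mathsf G(\bar x+y_n),z_n\rangle$, so the middle term tends to $0$.

Since $z_n\rightharpoonup0$, the Gram–Schmidt process along a subsequence gives orthonormal vectors $e_n\perp g$ with $z_n-\delta e_n\to0$. The vectors $v_n=\mathsf G(\bar x+\delta e_n)$ then satisfy $\langle v_n,e_n\rangle\to0$ and $\langle v_n,g\rangle\ge\tau-\delta$.

Passing to a further subsequence, choose $\sigma_n\in(0,2^{-n}\delta]$ such that

$$
|\langle v_n,\delta e_n\rangle|\le\delta\sigma_n,\qquad|\langle v_n,\delta e_i\rangle|+2\sigma_i\|v_n\|\le\delta\sigma_n\quad(i>n). \tag{4.1}
$$

To do so, at step $i$ first take $\sigma_i$ small, and then take $e_i$ far enough along the sequence.

*Step 2: the lower levels.* Let the coordinates $\eta_i$ be independent and uniform on $[\sigma_i,2\sigma_i]$, and put $p_i=\delta e_i-\eta_ig$. Let $|\omega|\le\infty$ be the number of ones in $\omega$. Define

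$$
Z_{\omega,\eta}=\bar x+\Big\{\sum_i\lambda_ip_i:\ \lambda_i\ge0,\ \sum_i\lambda_i\le1,\ \lambda_i=0\text{ for }i\le|\omega|\Big\}.
$$

These sets are convex, weakly compact, contained in $\mathcal B$, and of diameter at most $2\delta$. They form a family of order $1$, because $\{|\omega|\ge i\}$ is open.

Take $Z_*=\{\bar x\}$. Let $W_\eta$ consist of the points $\bar x+y$ such that some $\langle e_i,y\rangle$ is nonzero and

$$
\delta\langle g,y\rangle+\sum_i\eta_i\langle e_i,y\rangle=0 .
$$

For a fixed such $y$, this equation determines one $\eta_i$ from the others, so it has probability zero. Hence Lemma 4.2 applies.

*Step 3: the solutions.* If $|\omega|=\infty$, then $\mathcal S_1=\{\bar x\}$. Otherwise let $n=|\omega|+1$, and let $\bar x+u\in\mathcal S_1$ with $u=\sum_{i\ge n}\lambda_ip_i$. By (4.1),

$$
-\langle v_n,p_n\rangle\ge(\tau-2\delta)\sigma_n,\qquad|\langle v_n,p_i\rangle|\le\delta\sigma_n\quad(i>n).
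$$

Also $\|\mathsf G(\bar x+p_n)-v_n\|\le2\sigma_n$. Minty's lemma now gives

$$
0\ge\langle\mathsf G(\bar x+p_n),u-p_n\rangle\ge\langle v_n,u-p_n\rangle-4\delta\sigma_n\ge\big((1-\lambda_n)(\tau-2\delta)-5\delta\big)\sigma_n .
$$

As $\tau\ge12\delta$, we obtain $\lambda_n\ge1/2$, and so $\|u\|\ge\delta/2$.

Suppose a tower of height one solved each of these instances strongly with probability greater than $1/2$. Lemmas 4.2 and 4.3, with $P=\operatorname{Id}$ and $r=\delta/4$, would show that $\{|\omega|<\infty\}$ is $\mathbf\Pi^0_2$. This set is countable and dense in $\Omega$, which contradicts Baire's theorem. ∎

### 4.3 One Further Limit per Level

Minimizing a linear function can raise the order of a family by one, and every family of the higher order arises in this way.

**Lemma 4.5 (Lifting).** *Let $(C_\omega)$ have order $k+1\ge2$ in a Hilbert space $E$, with bounding set $K_0$. There is a family $(D_\omega)$ of order $k$ in $[0,1]\times K_0$ such that the minimizers of the first coordinate over $D_\omega$ form a set $\{t_\omega\}\times C_\omega$.*

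*If $K_0=[0,1]$ and $K_i=\{1\}$ for all $i\ge1$, the sets $D_\omega$ can be taken to be polyhedra.*

*Proof.* By splitting the $U_i$ and repeating the $K_i$, we may assume $U_i\in\mathbf\Pi^0_k$. Put $\theta_i(y)=\operatorname{dist}(y,K_i)/\max\{1,\operatorname{diam}K_0\}$, a convex function with values in $[0,1]$ on $K_0$. For $A\subset\{1,2,\dots\}$, let

$$
K^A=\Big\{(t,y)\in[0,1]\times K_0:\ t\ge\sum_{i\in A}2^{-i}+\sum_{i\notin A}2^{-i}\theta_i(y)\Big\}.
$$

Set $A(\omega)=\{i:\omega\notin U_i\}$ and $D_\omega=K^{A(\omega)}$.

The set $D_\omega$ is the intersection of the nonempty closed convex sets $K^A$ over all finite $A\subset A(\omega)$. For finite $A$, the condition $A\subset A(\omega)$ is $\mathbf\Sigma^0_k$. Hence $(D_\omega)$ has order $k$.

The minimum of $t$ over $D_\omega$ is $t_\omega=\sum_{i\in A(\omega)}2^{-i}$. It is attained exactly where $\theta_i(y)=0$ for all $i\notin A(\omega)$, that is, on $\{t_\omega\}\times C_\omega$. In the special case, every $\theta_i(y)$ equals $1-y$. ∎

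**Proposition 4.6.** *Consider a randomized tower that succeeds with probability greater than $1/2$ on each instance of $\mathcal P(m,I)$.*

(a) *If success means solving weakly, its height is at least $\min\{1+\#(\{0,\dots,m-2\}\setminus I),\,d-1\}$.*

(b) *If $d=\infty$ and success means solving strongly, its height is at least $m+1-\#I$.*

*Proof.* Let $h$ be the asserted bound. We may assume $h\ge2$. Choose $U\in\mathbf\Sigma^0_h\setminus\mathbf\Pi^0_h$.

*The common construction.* Let $(C_\omega)$ be a family of order $h$ in the unit ball of a space $E$, to be specified below. Applying Lemma 4.5 $h-1$ times gives a family $(D_\omega)$ of order $1$ in $[0,1]^{h-1}\times E$. Successive minimization of its coordinates $t_1,\dots,t_{h-1}$ leaves the product of a point with $C_\omega$.

Embed $\mathbb R\times\mathbb R^{h-1}\times E$ isometrically in $\mathcal H$, and set

$$
Z_{\omega,\eta}=c\,(\{\eta\}\times D_\omega)\subset\mathcal B,\qquad c=\frac1{h+1},
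$$

with $\eta$ uniform on $[0,1]$. Lemma 4.2 applies with $Z_*=\varnothing$, where $W_\eta$ is the hyperplane on which the first coordinate equals $c\eta$.

Given levels $i_0<\dots<i_{h-1}$, place $\nabla f_{\omega,\eta}$ at level $i_0$. For $l\ge1$, let $\mathsf G_{i_l}$ be the constant unit vector of the coordinate $t_l$. Make all unassigned levels trivial, using $\mathsf G_j=0$ or $\mathsf M=\mathsf{NC}_{\mathcal B}$. Then $\mathcal S_{i_0}=Z_{\omega,\eta}$. A trivial level is weakly sharp, since $\operatorname{dom}(\mathsf M_j)=\mathcal S_j$.

(a) Take $E=\mathbb R$, which is possible since $h+1\le d$. Let $C_\omega=\{1\}$ on $U$ and $C_\omega=[0,1]$ elsewhere. Choose $i_0,\dots,i_{h-2}$ in $\{0,\dots,m-2\}\setminus I$, put $i_{h-1}=m-1$, and let level $m$ minimize the coordinate of $E$.

By the last part of Lemma 4.5, level $m-1$ minimizes a linear function over a polytope. Its gap is the excess over the minimum value, so it is weakly sharp with $\rho=1$. The instances therefore belong to $\mathcal P(m,I)$, even if $m-1\in I$.

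(b) Take $E=\ell^2$ with basis $(e_i)$. Write $U$ as a countable union of $\mathbf\Pi^0_{h-1}$ sets and take successive differences. This partitions $U$ into sets $V_i\in\mathbf\Sigma^0_h\cap\mathbf\Pi^0_h$.

Within the unit ball of $E$, impose $y=e_i$ when $\omega\in V_i$, and $y_i=0$ when $\omega\notin V_i$. This defines a family of order $h$, with $C_\omega=\{e_i\}$ on $V_i$ and $C_\omega=\{0\}$ outside $U$. Let $i_0,\dots,i_{h-1}$ enumerate $\{0,\dots,m\}\setminus I$. Again the instances belong to $\mathcal P(m,I)$.

*Conclusion.* Let $P$ be the projection onto $E$. In both cases the solution $s$ is unique, and $\|Ps\|$ equals $c$ on $U$ and $0$ elsewhere. Success implies $Px_n\to Ps$ in norm; in (a), this is because $P$ has finite rank.

If the tower had height at most $h-1$, Lemmas 4.2 and 4.3 with $\bar x=0$ and $r=c/2$ would give $U\in\mathbf\Pi^0_h$, a contradiction. ∎

## 5 Main Results

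**Theorem 5.1 (Strong convergence).** *Let $\mathsf G$ be monotone and $1$-Lipschitz. For Problem* (P) *under Assumption 1, the following are equivalent.*

(a) *$\mathsf G$ has property $(S_+)$ at every $x$ with $\|x\|<1$ and $\mathsf Gx\ne0$.*

(b) *For every $\mathsf M$, the sequence $x_n=\mathtt{REG}((1/n,1/n),1/n)$ satisfies $\operatorname{dist}(x_n,\mathcal S_1)\to0$.*

(c) *Some randomized iterative method, possibly designed for this $\mathsf G$, achieves $\operatorname{dist}(x_n,\mathcal S_1)\to0$ with probability greater than $1/2$ for every $\mathsf M=\nabla f+\mathsf{NC}_{\mathcal B}$, where $f$ is convex with $1$-Lipschitz gradient.*

*Proof.* Proposition 3.3 shows that (a) implies (b), which clearly implies (c). Proposition 4.4 shows that (c) implies (a). ∎

**Remark 5.1.** Let $d=\infty$, and let $\mathsf Gx=Lx+c$ be affine and not identically zero. Then (a) says that no weakly null sequence of unit vectors satisfies $\langle Ly_n,y_n\rangle\to0$. Equivalently, $0$ lies outside the essential spectrum of $L+L^*$. This excludes linear objectives, bilinear zero-sum games, and least-squares criteria with a compact operator.

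The exception at the zeros of $\mathsf G$ matters. Both $\mathsf G=0$ and $\mathsf G=\operatorname{Id}-\Pi_{\mathcal B/2}$ satisfy (a), although neither has property $(S_+)$ at the origin.

**Theorem 5.2 (Number of limits).** *Let $h_{\rm w}$ and $h_{\rm s}$ be the least heights of towers that solve all of $\mathcal P(m,I)$ weakly and strongly, respectively. Then*

$$
h_{\rm w}=\min\big\{1+\#(\{0,\dots,m-2\}\setminus I),\ d-1\big\},\qquad
h_{\rm s}=\begin{cases}h_{\rm w}&\text{if }d<\infty,\\ m+1-\#I&\text{if }d=\infty.\end{cases}
$$

*These heights are attained by deterministic towers that use only resolvents of $\mathsf M$ and values of the $\mathsf G_j$, and whose inner limits exist in norm.*

*They cannot be lowered by randomization with success probability greater than $1/2$. This holds even on instances with a unique solution in which one level minimizes a convex function with Lipschitz gradient and all other levels minimize known linear functions.*

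*Proof.* The upper bounds are Propositions 3.2 and 3.5. The lower bounds follow from Proposition 4.6 and the instances in its proof. In finite dimension, solving weakly and solving strongly coincide. ∎

## 6 Conclusion

The weak topology in the guarantee of [10] is forced by the problem. Without further information on the lower level, norm convergence is available exactly for the upper-level operators of Theorem 5.1. In infinite dimension, each further level costs one more limit unless weak sharpness removes it. In $\mathbb R^d$ the count stops at $d-1$, so a single sequence solves planar hierarchies of any depth.

These results concern what an oracle can reveal and give no rates. In particular, the tower of Proposition 3.5 comes from an existence argument, and we leave open whether an explicit splitting method attains that height.
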